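\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\title{Higher-Order Coherence Guarantees of Orthogonal Matching Pursuit for Random Signals of Nearly Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Orthogonal Matching Pursuit (OMP), with no modification and no extra iterations, recovers random signals of nearly linear sparsity from explicit measurement matrices. The matrix is an $n\times p$ sign matrix with small worst-case coherence and small average coherence of a sufficiently high order. Both conditions can be checked from the Gram matrix. The support is uniformly random, and the coefficients are independent Gaussians with arbitrary powers and a bounded ratio of mean to standard deviation. For dual BCH matrices the guarantee reaches $k=n^{1-\alpha}$ for any fixed $\alpha>0$ with $p$ polynomial in $n$, and $k=n/(\log n)^{O(1)}$ with $p$ quasi-polynomial. In Gaussian noise of variance $\sigma^2$, with high probability OMP selects no wrong column and finds every coefficient above $10\sigma\sqrt{\log p}$, whatever the power profile. The reconstruction error is within a factor $O(\log p)$ of $k\sigma^2$.
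\end{abstract}

\section{Introduction}

A basic problem of sparse signal processing is to find a $k$-sparse vector $\beta\in\mathbb{R}^p$ from $y=X\beta+\eta$, where $X\in\mathbb{R}^{n\times p}$ has unit-norm columns and $\eta$ is noise. Orthogonal Matching Pursuit (OMP) is the standard greedy method for it. If $\mu$ is the worst-case coherence of $X$, then OMP succeeds for all sufficiently strong signals when $(2k-1)\mu<1$ \cite{Greed,CaiWang}. For overcomplete matrices this confines $k$ to $O(\sqrt n)$, the square-root bottleneck. A matrix drawn at random independently of the signal allows $k$ of order $n/\log p$ \cite{TG}, but that result cannot certify any particular matrix.

For a fixed incoherent matrix and a random support, other algorithms are known to pass the bottleneck. Convex relaxation does so under random signs \cite{Tropp08,CP}, and one-step thresholding does so when the coefficients have comparable sizes \cite{BCJ}. Chi and Calderbank \cite{CC} formulated the corresponding goal for OMP: a verifiable condition on $X$ should give recovery at nearly linear sparsity, with the signal entering through its minimum signal-to-noise ratio and not through its power profile. Their argument leaves a gap. It applies a concentration bound for a \emph{fixed} coefficient vector to vectors determined by the previous selections of OMP, and those selections depend on the random support. Schnass \cite{Schnass} controls this dependence when the coefficients decay fast enough to nearly fix the order of selection. When a constant fraction of the coefficients have comparable sizes, as i.i.d.\ Gaussians do, her condition returns to $k=O(1/\mu)$.

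In this paper we reach the goal of \cite{CC} for Gaussian coefficients with arbitrary powers, and for sign matrices with small worst-case coherence and small average coherence of high order. Dual BCH matrices are explicit examples. To our knowledge, this is the first proof that unmodified OMP works at nearly linear sparsity, without a decay assumption, for explicit overcomplete matrices with coherence near $n^{-1/2}$.

The proof does not try to predict the order of selection. We remove one active column and adjust the other coefficients so that OMP behaves identically until it would have selected that column. The question becomes whether the columns that survive a given run are biased toward some wrong column. We show, by an energy estimate along the run, that a random column of $X$ survives in almost the same way as a uniformly random sign vector, and for the latter the bias is negligible.

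Section~\ref{sec:par} defines the coherence parameters and the signal model, and Section~\ref{sec:main} states the guarantees. Section~\ref{sec:prep} collects the tools, Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conc} concludes.

\section{Coherence Parameters and Signal Model}\label{sec:par}

Let the columns $x_1,\dots,x_p$ of $X$ lie in the cube $\cQ=\{\pm n^{-1/2}\}^n$. The worst-case coherence is $\mu=\max_{j\ne j'}|\ip{x_j}{x_{j'}}|$. For $J\subseteq[n]$ put $\chi_J(x)=\prod_{l\in J}\sqrt n\,x(l)$. We define the \emph{average coherence of order $d$} by
\[
\nu_d^2=\sum_{1\le|J|\le d}\Big(\frac1p\sum_{j}\chi_J(x_j)\Big)^2
=\frac1{p^2}\sum_{j,j'}\sum_{m=1}^d \mathrm{Kr}_m\Big(\frac{n(1-\ip{x_j}{x_{j'}})}2\Big),
\]
where $\mathrm{Kr}_m$ is the Krawtchouk polynomial \cite{MS}. The second expression uses only the Gram matrix. The terms with $|J|=1$ measure the mean of the columns, as the average coherence of \cite{BCJ,CC} does. Those with $|J|=2$ measure the distance from a tight frame, and are related to the mean square coherence of \cite{BMW}. We say that $X$ has the \emph{coherence property of order $d$} if $d$ is even, $2\le d\le\sqrt n$, and
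\begin{equation}\label{eq:CP}
\nu_d\le n^{-d}.
\end{equation}

For example, let $n=2^m-1$ and $2r\le\sqrt n$. The \emph{dual BCH matrix} has $p=2^{mr}$ columns
\[
\Big(n^{-1/2}(-1)^{\mathrm{Tr}(f_1w+f_2w^3+\dots+f_rw^{2r-1})}\Big)_{w\in\mathbb{F}_{2^m}^*},\qquad f_1,\dots,f_r\in\mathbb{F}_{2^m}.
\]
The BCH bound gives $\nu_{2r}=0$, and the Carlitz--Uchiyama bound gives $\mu\le((2r-2)2^{m/2}+1)/n\le3r/\sqrt n$ \cite{MS}. Also, a random sign matrix has $\E\nu_d^2\le n^d/p$, so most sign matrices with $p\ge n^{3d+1}$ satisfy \eqref{eq:CP}.

\emph{Signal model.} The support $\Pi=(\pi_1,\dots,\pi_k)$ is a uniformly random sequence of distinct indices, and $\beta_{\pi_i}=z_i$, where
\begin{equation}\label{eq:model}
z_i\sim N(m_i,\gamma_i^2),\qquad \gamma_i>0,\qquad |m_i|\le K\gamma_i .
\end{equation}
The noise is $\eta\sim N(0,\sigma^2I)$ with $\sigma\ge0$, and $\Pi,z_1,\dots,z_k,\eta$ are independent. The $\gamma_i$ are arbitrary. Thus $K=0$ describes Gaussian fading with any power profile, and $\gamma_i=|m_i|/K$ describes arbitrary nonzero coefficients under a relative perturbation of size $1/K$.

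We study Algorithm~\ref{alg}, and also its variant that runs for exactly $k$ iterations.

\begin{algorithm}
\caption{OMP with threshold $\delta$}\label{alg}
\begin{algorithmic}[1]
\STATE $\hat{\mathcal S}:=\emptyset$, $r_0:=y$, $t:=0$
\WHILE{$\|X^Tr_t\|_\infty>\delta$}
\STATE add to $\hat{\mathcal S}$ the smallest $j$ maximizing $|\ip{x_j}{r_t}|$
\STATE $r_{t+1}:=y-X_{\hat{\mathcal S}}X_{\hat{\mathcal S}}^\dagger y$, \ $t:=t+1$
\ENDWHILE
\STATE return $\hat{\mathcal S}$ and the least-squares estimate $\hat\beta$ supported on it
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees of OMP}\label{sec:main}

The requirements on the matrix and on $K$ are summarized by
\[
R=(1+K)(1+\mu\sqrt n)\,n^{1/d}\log p .
\]

\subsection{Guarantees for Support Recovery}

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ for which the following holds. Let the sign matrix $X$ have the coherence property of order $d$, let the signal and noise follow the model of Section~\ref{sec:par}, and suppose that
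\begin{equation}\label{eq:k}
1\le k\le n/R^{C_0}.
\end{equation}
With probability at least $1-1/n$, Algorithm~\ref{alg} with $\delta=5\sigma\sqrt{\log p}$ returns a set satisfying
\[
\{j:|\beta_j|>2\delta\}\subseteq\hat{\mathcal S}\subseteq\Pi .
\]
\end{thm}

The theorem includes partial recovery, since any number of coefficients may lie below the noise level. Following \cite{CC}, put $\mathsf{SNR}_{\min}=k\min_i z_i^2/(n\sigma^2)$. Rewriting $\min_i|z_i|>2\delta$ gives the next statement.

\begin{cor}\label{cor:snr}
On the event of Theorem~\ref{thm:main}, if
\[
k<\frac{n\,\mathsf{SNR}_{\min}}{100\log p},
\]
then both variants of OMP return $\Pi$ after exactly $k$ iterations. In particular, for $\sigma=0$ they return $\hat\beta=\beta$ with probability at least $1-1/n$.
\end{cor}

For dual BCH matrices $R=O((1+K)r^2n^{1/(2r)}\log n)$, which yields the following.

\begin{cor}\label{cor:bch}
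Fix $K$ in the signal model. For all large $n=2^m-1$, the conclusions above hold for the dual BCH matrix in each of these cases:
\begin{enumerate}
\item $\alpha\in(0,1)$ and $r\ge C_0/\alpha$ are fixed, $p=(n+1)^r$, and $k\le n^{1-\alpha}$;
\item $r=m$, $p=2^{m^2}$, and $k\le n/(\log n)^{4C_0}$.
\end{enumerate}
\end{cor}

\subsection{Guarantee for Signal Reconstruction}

\begin{thm}\label{thm:rec}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-1/n$, Algorithm~\ref{alg} with $\delta=5\sigma\sqrt{\log p}$ satisfies
\[
\|\hat\beta-\beta\|_2^2\le225\,k\sigma^2\log p .
\]
\end{thm}

No lower bound on the coefficients is needed here.

\subsection{Comparison with Other Results}

For the matrices of Corollary~\ref{cor:bch}, worst-case coherence analysis \cite{Greed,CaiWang} stops at $k=O(\sqrt n)$. So does \cite{Schnass} for i.i.d.\ Gaussian coefficients. The thresholding guarantee of \cite{BCJ} deteriorates with the ratio of minimum to average power, which does not appear in \eqref{eq:k}.

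Under the restricted isometry property, OMP recovers all sparse signals in $O(k)$ iterations \cite{Zhang}, and random ones in slightly more than $k$ iterations \cite{LT}. These results allow wrong selections. Moreover, the best explicit restricted isometries we know of have order $n^{2/3-o(1)}$ \cite{KM}.

Our hypotheses are stronger than those stated in \cite{CC}. The coefficients need a Gaussian component, and \eqref{eq:k} is nonvacuous only when $d$ exceeds an absolute constant. The Kerdock, Delsarte--Goethals and Gabor frames mentioned there are not covered. We have not optimized $C_0$, so the guarantee is asymptotic in nature.

\section{Preparations for Proof}\label{sec:prep}

Assume the hypotheses of Theorem~\ref{thm:main}. The letters $C,c$ denote positive absolute constants that do not depend on $C_0$, which is chosen last. Since $R\ge n^{1/d}$, \eqref{eq:k} forces $d\ge C_0$, so $d$ and $n$ are large. By \eqref{eq:CP}, the functions $\chi_J$ with $|J|=d/2$ have a strictly diagonally dominant Gram matrix on the columns of $X$. Hence $p\ge\binom n{d/2}\ge n^{d/4}$, and $R\ge\log p\ge\frac d4\log n\ge d$. Put
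\[
\bar\mu=\mu+n^{-1/2}\le R/\sqrt n,\qquad \epsilon=R^{30}\sqrt{k/n}.
\]
By \eqref{eq:k}, we may assume $R^C\epsilon\le1$ for every constant $C$ that occurs. An event is \emph{likely} if it fails with probability $O(n^{-20})$.

From now on the $\pi_i$ are drawn independently and uniformly. They are likely to be distinct, so this changes probabilities by $O(n^{-20})$. Write $a_i=x_{\pi_i}$. For $A\subseteq[k]$, let $X_A=(a_i)_{i\in A}$, and let $P_A$ be the orthogonal projection onto its range.

\subsection{Moments of a Random Column}

Let $\sU$ be the uniform law on the columns of $X$, and $\sC$ the uniform law on $\cQ$. We use a construction from \cite{AGM}. Put $c_J=\E_\sU\chi_J$. Mix $\sU$, with weight $1$, and the uniform laws on $\{\chi_J=-\operatorname{sign}c_J\}$, with weights $|c_J|$, for $1\le|J|\le d$. The normalized mixture $\sD$ agrees with $\sC$ on all polynomials of degree at most $d$. Its total variation distance from $\sU$ is at most $\sum|c_J|\le n^{-d/2}$.

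For a linear map $L$ from $\mathbb{R}^n$ to a Hilbert space, Khintchine's inequality gives $\E_\sD\|Lx\|^d\le(d\|L\|_F^2/n)^{d/2}$, where $\|\cdot\|_F$ is the Hilbert--Schmidt norm. Since $R^d\ge n$, under each of $\sU,\sD,\sC$ we have
\begin{equation}\label{eq:tail}
\Pr\big(\|Lx\|>R^{25}\|L\|_F/\sqrt n\big)\le2n^{-24}.
\end{equation}
For a symmetric matrix $S$ we also have
\begin{equation}\label{eq:var}
\E_\sD\ip x{Sx}=\operatorname{tr}S/n,\qquad \operatorname{Var}_\sD\ip x{Sx}\le2\|S\|_F^2/n^2 .
\end{equation}

\subsection{Conditioning of Random Submatrices}

\begin{lem}\label{lem:sub}
For fixed $A\subseteq[k]$, it is likely that
\begin{equation}\label{eq:sub}
\|X_A^TX_A-I\|_2\le\tfrac12,\qquad |\ip w{(I-P_A)w'}|\le2\bar\mu
\end{equation}
for all distinct $w,w'$ among the columns of $X$ and the coordinate vectors.
\end{lem}

\begin{proof}
We use the bound of Tropp \cite{Norms} and Cand\`es and Plan \cite{CP}, as stated in \cite[Prop.~3]{CC}. If $\mu\le1/(240\log p)$ and $k\le p/(2\cdot104^2\|X\|_2^2\log p)$, then the Gram matrix of $k$ random distinct columns is within $1/2$ of $I$ in spectral norm, except with probability $2p^{-2\log2}$. This gives the first claim, because \eqref{eq:CP} implies $\|X\|_2^2\le2p/n$.

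For the second claim, reveal the columns of $X_A$ one at a time. Let $P$ be the current projection, and stop if the bound fails for some pair. A new column $x$ changes $\ip w{(I-P)w'}$ by
\[
\Delta=-\ip w{(I-P)x}\ip x{(I-P)w'}\big/\|(I-P)x\|^2 .
\]
Before stopping, induction shows that every undrawn column has $\|Px\|^2\le8k\bar\mu^2\le1/2$. If $x\in\{w,w'\}$, the inner product becomes zero permanently. If $x$ was drawn before, nothing changes. Set $\Delta=0$ in these two cases, so that always $|\Delta|\le8\bar\mu^2$.

To compute the conditional mean of $\Delta$, replace the denominator by $1-\operatorname{tr}P/n$ using \eqref{eq:var}, and note that $\E_\sD xx^T=I/n$. The mean is
\[
O\big(\bar\mu/n+\bar\mu^2\sqrt k/n+k/p+n^{-d/2}\big)=O(\bar\mu/n).
\]
The initial inner product is at most $\bar\mu$ in magnitude, and the total drift is at most $\bar\mu/2$. By Azuma's inequality, a given pair causes stopping with probability at most $2\exp(-c/(k\bar\mu^2))\le2e^{-R^2}$. A union bound finishes the proof.
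\end{proof}

\subsection{An Energy Inequality}

Put $M=d/2-1$ and $\rho=R^{-12}$, so that $\rho^M\le n^{-4}$. For $\phi:\cQ\to\mathbb{C}$, define the discrepancy vector
\[
W(\phi)=\big(\rho^{|J|}(\E_\sD-\E_\sC)[\chi_J\phi]\big)_{|J|\le M}.
\]
The $\chi_J$ with $|J|\le M+1$ are orthonormal under both laws. Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
\sum_{|J|\le M+1}|(\E_\sD-\E_\sC)[\chi_J\phi]|^2\le4\|\phi\|_\infty^2 .
\end{equation}
Let $(D_lW)_J=W_{J\cup\{l\}}$ if $l\notin J$ and $|J|<M$, and let it be zero otherwise. For $q\in\mathbb{R}^n$ put $D_q=\sum_lq(l)D_l$. Then
\begin{equation}\label{eq:number}
\sum_l\|D_lW\|^2\le M\|W\|^2 .
\end{equation}
The next lemma says that a small modulation in the direction $q$ can increase the discrepancy essentially only through $D_qW$. For a random $q$, \eqref{eq:number} makes this quantity small.

\begin{lem}\label{lem:energy}
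Let $\|q\|=1$, $\|q\|_\infty^2\le1/(4M)$ and $|\theta|\le R^{-38}$. Put $\phi_\theta(x)=e^{\mathrm i\theta\sqrt n\ip qx}\phi(x)$. Then
\[
\|W(\phi_\theta)\|^2\le\|W(\phi)\|^2+C\rho^{-2}\|D_qW(\phi)\|^2+C\rho^M\|\phi\|_\infty^2 .
\]
\end{lem}

\begin{proof}
Take $\|\phi\|_\infty=1$. Write $W=W(\phi)$, $D=D_q$ and $B=\rho D^*+\rho^{-1}D$. Then $\|W\|\le2$ and $\|B\|\le2\sqrt M/\rho$. We have
\[
\sqrt n\ip qx\chi_J=\sum_{l\in J}q(l)\chi_{J\setminus\{l\}}+\sum_{l\notin J}q(l)\chi_{J\cup\{l\}}.
\]
Thus $\frac{d}{d\theta}W(\phi_\theta)$ equals $\mathrm iBW(\phi_\theta)$ plus an error supported on $|J|=M$. By \eqref{eq:bessel}, the error has norm at most $2\sqrt{M+1}\rho^M$. Integrating gives $\|W(\phi_\theta)-e^{\mathrm i\theta B}W\|\le\rho^M$, so it suffices to bound $\|e^{\mathrm i\theta B}W\|^2$.

Put $U=DW$ and $V=D^*W$. Without the restriction on $|J|$, the operator $DD^*-D^*D$ is diagonal with entries $1-2\sum_{l\in J}q(l)^2$. These entries are at least $1/2$ for $|J|<M$. Apply this to the part of $W$ on $|J|<M$. The remaining part has squared norm at most $4\rho^{2M}$, so
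\[
\|V\|^2\ge\tfrac12\|W\|^2-2\rho^{2M}.
\]
Taylor expansion gives
\[
\|e^{\mathrm i\theta B}W\|^2\le\|W\|^2+2|\theta||\ip W{BW}|+\theta^2\operatorname{Re}\ip{(B-B^*)W}{BW}+C|\theta|^3\|B\|^3\|W\|^2 .
\]
The linear term is at most
\[
4|\theta|\rho^{-1}\|W\|\|U\|\le\tfrac18\theta^2\|W\|^2+32\rho^{-2}\|U\|^2 .
\]
The coefficient of $\theta^2$ is
\begin{align*}
(\rho^{-1}-\rho)\operatorname{Re}\ip{U-V}{\rho V+\rho^{-1}U}
&\le-\tfrac34\|V\|^2+\rho^{-2}\big(\|U\|^2+\|U\|\|V\|\big)\\
&\le-\tfrac14\|W\|^2+\rho^{2M}+2\rho^{-4}\|U\|^2 .
\end{align*}
The cubic term is at most $\frac18\theta^2\|W\|^2$, because $|\theta|\|B\|^3\le8R^{-1/2}$. The multiples of $\theta^2\|W\|^2$ cancel, and $\theta^2\le\rho^2$ completes the proof.
\end{proof}

\subsection{Integration by Parts on the Cube}

\begin{lem}\label{lem:cube}
Let $\Phi(x)=\min_s(c_s+\ip{g_s}x)$ be a minimum of at most $n$ affine functions. Suppose that all $g_s$ and $v_1,v_2$ have norm at most $\sqrt n$, that $w\perp g_s$ for all $s$, and that $|\ip w{v_1}|,|\ip w{v_2}|\le1$. If $G:\mathbb{R}^3\to\mathbb{R}$ has first and second derivatives bounded by $1$, then
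\[
\big|\E_\sC\big[\ip wxG(\Phi(x),\ip{v_1}x,\ip{v_2}x)\big]\big|\le\frac2n+C\|w\|_\infty\sqrt{\frac{\log n}n}.
\]
\end{lem}

\begin{proof}
Let $x^l$ be $x$ with coordinate $l$ negated, and let $g$ be the vector $g_s$ of a minimizing index at $x$. Then
\[
\Delta_l:=\Phi(x^l)-\Phi(x)=-2x(l)g(l)-\kappa_l,\qquad\kappa_l\ge0 .
\]
Each $\Delta_l$ has a symmetric distribution. Hence
\[
\E\sum_l\kappa_l=-2\E\ip xg\le2\E\max_s|\ip x{g_s}|\le C\sqrt{\log n},\qquad
\E\sum_l\Delta_l^2=2\E\sum_l(\Delta_l)_+^2\le8 .
\]
Write $\Psi(x)=G(\Phi(x),\ip{v_1}x,\ip{v_2}x)$, and let $G_1,G_2,G_3$ be the partial derivatives of $G$ at this point. Taylor's theorem gives
\[
\Psi(x^l)-\Psi(x)=-2x(l)(G_1g+G_2v_1+G_3v_2)(l)+\mathrm{err}_l,
\]
where $\E\sum_l|\mathrm{err}_l|\le C\sqrt{\log n}$. Substitute this into
\[
\E[\ip wx\Psi(x)]=-\tfrac12\E\sum_lw(l)x(l)\big(\Psi(x^l)-\Psi(x)\big),
\]
and use $x(l)^2=1/n$ and $w\perp g$.
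\end{proof}

\section{Proof of Main Results}\label{sec:proof}

We first simplify the coefficient law. Realize $z_i$ as $B_1$, where $B_s$ is a Brownian motion started at $m_i$ with variance $\gamma_i^2s$. Stop when $|B_s|=R\gamma_i\sqrt{1-s}$. Since $|m_i|<R\gamma_i$ and $B_1\ne0$, this happens before time $1$ almost surely. Conditioning on the stopped paths, we may assume that
\[
z_i\sim N(b_i,b_i^2/R^2)\quad\text{with deterministic }b_i\ne0 .
\]

\subsection{Runs at a Fixed Level}

Fix an integer $0\le t\le k$ and a positive level $\ell\ge\delta/2$. Until Section~\ref{sec:final} we rescale so that $\ell=1$. Then $\delta\le2$ and $\sigma\le1$. Let
\[
A_0=\{i:|b_i|\ge1/10\},\qquad \beta^{\rm w}_j=\sum_{i\notin A_0:\ \pi_i=j}z_i,\qquad e=X\beta^{\rm w}.
\]
For $A\subseteq A_0$, \emph{system $A$} has the measurement vector $y=X_Az_A+e+\eta$. Its \emph{run} is OMP on $y$, restricted to the unselected indices of $A$ and continued for $|A|$ steps. After $s$ steps, let $T_s\subseteq A$ be the selected set, and put
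\[
P_s=P_{T_s},\quad r_s=(I-P_s)y,\quad\lambda_s=\max_{i\in A\setminus T_s}|\ip{a_i}{r_s}|,\quad\ell_s=\max\big(\{1\}\cup\{|b_i|:i\in A\setminus T_s\}\big).
\]
The run is \emph{admissible} if $t\le|A|$, $\ell_t=1$, and $\ell_s/2\le\lambda_s\le3\ell_s$ for all $s<t$.

Let $\cN_A$ be the event on which \eqref{eq:sub} and the following statements hold:
\begin{gather}
|z_i-b_i|\le|b_i|/10\ \ (i\in A\cup A_0^c),\qquad\|\beta^{\rm w}\|_\infty\le0.11,\qquad\|e\|\le\sqrt k,\qquad\|P_A\eta\|\le R\sqrt k,\nonumber\\
|\ip{x_j}{(I-P_A)e}-\beta^{\rm w}_j|\le\epsilon\quad\text{for all columns $x_j$ outside $X_A$}.\label{eq:weak}
\end{gather}
This event is likely. The first line follows from Gaussian tails and Lemma~\ref{lem:sub}. For \eqref{eq:weak}, condition on $X_A$ and $z$. For $i\notin A_0$, the terms $z_i\ip{x_j}{(I-P_A)a_i}1\{\pi_i\ne j\}$ are independent, are bounded by $2\bar\mu$, and have means $O(1/p+n^{-d/2})$. Hoeffding's inequality makes it likely that their sum is at most $\epsilon/2$ in magnitude for every $j$. A term with $\pi_i=j$ equals $z_i(1-\|P_Ax_j\|^2)$, and $\|P_Ax_j\|\le2\mu\sqrt k\le\epsilon$ by \eqref{eq:sub}. In the same way, $\|P_sa_i\|\le\epsilon$ for $i\in A\setminus T_s$.

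With $\Gamma=\operatorname{diag}(b_i^2/R^2)_{i\in A}$, define
\[
v=(X_A^\dagger)^T\Gamma^{-1}(z_A-b_A),\qquad Q=(X_A^\dagger)^T\Gamma^{-1}X_A^\dagger,\qquad\bar r=P_Ar_t+(I-P_A)e .
\]
Note that $\bar r=(I-P_t)(X_{A\setminus T_t}z_{A\setminus T_t}+e+P_A\eta)$ and $r_s-r_t=P_tr_s$. So for an admissible run, on $\cN_A$,
\begin{equation}\label{eq:norms}
\|v\|,\ \|\bar r\|,\ \|P_Ar_t\|\le R^3\sqrt k,\qquad0\preceq Q\preceq R^3P_A,\qquad\|r_s-r_t\|\le\sqrt{2k}\,\lambda_s\quad(s<t).
\end{equation}
Let $\cT$ be the set of $x\in\cQ$ such that
\[
\|P_Ax\|,\ |\ip xv|,\ |\ip x{\bar r}|,\ |\ip x{P_Ar_t}|\le\epsilon,\qquad|\ip x{r_s-r_t}|\le\epsilon\lambda_s\quad(s<t).
\]
When \eqref{eq:norms} holds, \eqref{eq:tail} shows that $\cT^c$ has measure at most $n^{-20}$ under $\sU$, $\sD$ and $\sC$.

\subsection{Removing One Column}

Fix $i\in A$ with $|b_i|\le12$, and write $x=a_i$, $z=z_i$ and $A'=A\setminus\{i\}$. Put
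\[
z'=z_{A'}+zX_{A'}^\dagger x,\qquad y'=X_{A'}z'+e+\eta=y-z(I-P_{A'})x .
\]
The \emph{reduced system} has columns $X_{A'}$ and coefficients $z'$. Primes mark its quantities.

Since $P_{A'}y'=P_{A'}y$, the two runs agree until $i$ is selected. If $i\notin T_s$, their first $s$ steps have the same selections, maximal correlations and residual increments. For $t\le|A'|$, put $\tau=\|(I-P_{A'})x\|$ and
\begin{equation}\label{eq:u}
u=\ip x{(I-P_t')y}=\ip x{\bar r'}+\tau^2z+\ip{(I-P_{A'})x}\eta .
\end{equation}
Then $\ip x{(I-P'_s)y}=u+\ip x{r_s'-r_t'}$. Consequently, almost surely on $\{\tau>0\}$,
\begin{equation}\label{eq:alive}
i\notin T_t\iff|u+\ip x{r_s'-r_t'}|<\lambda_s'\quad\text{for all }s<t .
\end{equation}

Let $\PP$ be the true law. Let $\PP'$ be the law under which $z'\sim N(b_{A'},\Gamma')$ is independent of $\Pi$, $z$, $z_{A_0^c}$ and $\eta$, whose laws are unchanged. Under $\PP'$, the reduced system is distributed as system $A'$ and is independent of $(x,z)$. The Gaussian shift formula gives
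\[
\Lambda:=\frac{d\PP}{d\PP'}=\exp\big(z\ip{v'}x-\tfrac12z^2\ip x{Q'x}\big).
\]
Under $\PP$, given $\Pi$ and $z$, the variable $\log\Lambda$ is Gaussian with variance $z^2\ip x{Q'x}$ and mean half that variance. The variance is likely to be at most $CR^3\epsilon^2\le R^{-2}$. Hence $\Lambda\le2$ is likely, and for every event $E$,
\begin{equation}\label{eq:transfer}
\PP(E)\le2\PP'(E)+O(n^{-20}).
\end{equation}

\subsection{Bounding the Discrepancy of the Survival Region}

Condition \eqref{eq:alive} describes a polytope, on which we must compare $\sD$ with $\sC$ to accuracy about $n^{-1/2}$. For arbitrary normals, bounded independence is far too weak for this, even for one halfspace \cite{DGJSV}. We use the randomness of the normals that OMP generates.

In system $A$, let $s_0$ be the first $s$ with $\ell_s\le12$. For an admissible run,
\begin{equation}\label{eq:s0}
\lambda_s>6\quad(s<s_0),\qquad\tfrac12\le\lambda_s\le36\quad(s_0\le s<t).
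\end{equation}
Put $h=R^{40}/\sqrt n\le1$. In this subsection $u$ is a real variable. For $s\ge s_0$, define
\begin{gather*}
\varphi_\lambda(u)=\frac1{(1+e^{(u-\lambda)/h})(1+e^{(-u-\lambda)/h})},\qquad
\psi_s(x,u)=\prod_{s_0\le s'<s}\varphi_{\lambda_{s'}}\big(u+\ip x{r_{s'}-r_s}\big),\\
W_s(u)=W(\psi_s(\cdot,u)),\qquad\cE_s=\int_{\mathbb{R}}\|W_s(u)\|^2\,du .
\end{gather*}
Since $\psi_{s_0}=1$, we have $\cE_{s_0}=0$.

\begin{prop}\label{prop:disc}
For every $A\subseteq A_0$, the probability that the run is admissible and $\cE_t>1/n$ is $O(n^{-18})$.
\end{prop}

\begin{proof}
Assume that the run is admissible and $\cN_A$ holds. Let $s_0\le s<t$, and let $i$ be the index selected at step $s+1$. Then $|b_i|\le12$ and $r_s-r_{s+1}=\zeta q$, where
\[
q=\frac{(I-P_s)a_i}{\|(I-P_s)a_i\|},\qquad|\zeta|\le72,\qquad\|q\|_\infty\le2(n^{-1/2}+\epsilon).
\]
Put $\phi(x,u)=\varphi_{\lambda_s}(u)\psi_s(x,u)$. Then $\psi_{s+1}(x,u)=\phi(x,u+\zeta\ip qx)$. Taking Fourier transforms in $u$,
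\[
\hat\psi_{s+1}(x,\xi)=e^{\mathrm i\xi\zeta\ip qx}\hat\phi(x,\xi).
\]
If $|\operatorname{Im}w|\le1$, then $|1+e^w|\ge\max(1,|e^w|)$. So $\phi(x,\cdot)$ is analytic on $|\operatorname{Im}u|\le h$, where its modulus is at most $\min(1,e^{(\lambda_s-|\operatorname{Re}u|)/h})$. Shifting the contour gives $|\hat\phi(x,\xi)|\le Ce^{-h|\xi|}$.

For $|\xi|\le2h^{-1}\log n$, apply Lemma~\ref{lem:energy} to $\hat\phi(\cdot,\xi)$ with $\theta=\xi\zeta/\sqrt n$. The error terms integrate to at most $Cn^{-4}/h$. By \eqref{eq:bessel}, the other frequencies also contribute at most $Cn^{-4}/h$. Since $W(\phi(\cdot,u))=\varphi_{\lambda_s}(u)W_s(u)$ and $0\le\varphi_{\lambda_s}\le1$, Plancherel's theorem yields
\begin{equation}\label{eq:rec}
\cE_{s+1}\le\cE_s+C\rho^{-2}\int\|D_{(I-P_s)a_i}W_s(u)\|^2du+n^{-3}.
\end{equation}

Now fix any pair $(i,s)$ with $|b_i|\le12$, and consider the reduced system. When $s_0'\le s\le|A'|$, the linear map $L:x\mapsto D_{(I-P_s')x}W_s'(\cdot)$ satisfies $\|L\|_F^2\le M\cE_s'$ by \eqref{eq:number}. Under $\PP'$, it is independent of $a_i$. By \eqref{eq:tail} and \eqref{eq:transfer}, it is likely that $\|La_i\|^2\le R^{51}\cE_s'/n$. This holds for all pairs except with probability $O(n^{-18})$.

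For the pair in \eqref{eq:rec} we have $i\notin T_s$, so $s_0'=s_0$, $P_s'=P_s$ and $W_s'=W_s$. Therefore $\cE_{s+1}\le(1+R^C/n)\cE_s+n^{-3}$, and $\cE_t\le kn^{-3}e^{R^Ck/n}\le1/n$.
\end{proof}

Let $\cK_A$ be the event that $\cN_A$ holds, the run is admissible, and $\cE_t\le1/n$. The selections and residual increments depend on $y$ only through $P_Ay$. Thus $\cK_A$, $\cT$, and the intervals
\[
I(x)=\{u:|u|<3,\ |u+\ip x{r_s-r_t}|<\lambda_s\text{ for all }s<t\}
\]
are determined by the $\sigma$-field $\cF$ generated by $X_A$, $z_A$, $(\pi_i,z_i)_{i\notin A_0}$ and $P_A\eta$.

\subsection{Bounding the Bias of a Surviving Column}

\begin{prop}\label{prop:bias}
Remove an index $i\in A$ with $|b_i|\le1$, and let $x,\tau,u$ be as in \eqref{eq:u}. On $\cK'$, for every column $x_j$ and $w=(I-P_{A'})x_j$,
\[
\Big|\E'\Big[\Lambda\,1\{x\in\cT',\,u\in I'(x)\}\,\frac{u\ip wx}{\tau^2}\,\Big|\,\cF'\Big]\Big|\le\frac{R^C}n .
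\]
\end{prop}

\begin{proof}
We condition on $\cF'$ and drop the primes on the quantities of the reduced system. On $\cK'$ we have $\|w\|\le1$ and $\|w\|_\infty\le2\bar\mu$. The vector $w$ is orthogonal to $v$ and to every $r_s-r_t$. By \eqref{eq:weak}, $|\ip w{\bar r}|=|\ip we|\le1$.

\emph{Step 1: integrating out the coefficient and the noise.} The last term of \eqref{eq:u} is $\sigma\tau g$, with $g$ an independent standard Gaussian. Let $f$ be the density of $z$, and put $\kappa=\ip x{Qx}$. Changing variables from $z$ to $u$, the expectation becomes $m(\sU)$, where
\begin{gather*}
m(\mathsf L)=\E_{x\sim\mathsf L}\Big[1_\cT(x)\ip wx\int_{I(x)}H(u,\ip x{\bar r},\ip xv)\,du\Big],\\
H(u,\alpha_1,\alpha_2)=\frac u{\tau^4}\,\E_g\big[f(\tilde z)e^{\alpha_2\tilde z-\kappa\tilde z^2/2}\big],\qquad\tilde z=\frac{u-\alpha_1-\sigma\tau g}{\tau^2}.
\end{gather*}
Consider real $|u|\le4$, $\tau^2\in[\frac12,1]$, $\kappa\in[0,1]$, and complex $|\alpha_1|,|\alpha_2|\le1/R$. This range contains all values that arise for $x\in\cT$. In it, $|\operatorname{Im}\tilde z|\le2/R$ and $|\tilde z|\le C(1+|g|)$. The density $f$ has mean at most $1$ in magnitude and standard deviation at least $1/(10R)$. It follows that $H$ is analytic in $(\alpha_1,\alpha_2)$, and that $H$ and its derivatives of order at most two in all five variables are bounded by $R^C$.

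Replacing $\sU$ by $\sD$ costs $R^Cn^{-d/2}$. Next replace $\tau^2$ and $\kappa$ by their means under $\sD$, which lie in the same range. Their variances are at most $R^C/n$ by \eqref{eq:var} and \eqref{eq:norms}, and $\E_\sD\ip wx^2\le1/n$. By Cauchy--Schwarz this costs $R^C/n$. From now on $H$ and $m$ are defined with these constant values.

\emph{Step 2: passing from $\sD$ to $\sC$.} Let $x\in\cT$. By \eqref{eq:s0}, the constraints in $I(x)$ with $s<s_0$ follow from $|u|<3$. The other constraints define an interval. Outside a $2h\log n$ neighborhood of its endpoints, its indicator differs from $\psi_t(x,\cdot)$ by at most $2k/n^2$. Hence
\[
\int_{-3}^3|1_{I(x)}(u)-\psi_t(x,u)|\,du\le Ch\log n\le R^C/\sqrt n .
\]
Let $c_{ab}(u)$ be the Taylor coefficients of $H(u,\cdot,\cdot)$ at the origin. Cauchy's estimate gives $|c_{ab}|\le R^{C+a+b}$. On $\cT$, the terms with $a+b\ge M$ sum to at most $R^C\rho^M$. Put
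\[
F_u(x)=\sum_{a+b<M}c_{ab}(u)\ip wx\ip x{\bar r}^a\ip xv^b=\sum_{|J|\le M}\hat F_u(J)\chi_J(x).
\]
By the H\"older and Khintchine inequalities and \eqref{eq:norms}, the product $\ip wx\ip x{\bar r}^a\ip xv^b$ has $L^2$ norm at most $Rn^{-1/2}\epsilon^{a+b}$ under both laws. Therefore
\begin{equation}\label{eq:dual}
\Big(\sum_J\rho^{-2|J|}\hat F_u(J)^2\Big)^{1/2}\le\frac{R^C}{\sqrt n}\sum_{a,b\ge0}(R\epsilon/\rho)^{a+b}\le\frac{R^C}{\sqrt n}.
\end{equation}
This also bounds the $L^2$ norm of $F_u$, so we may drop $1_\cT$ by Cauchy--Schwarz. For both $\mathsf L=\sD$ and $\mathsf L=\sC$ we obtain
\[
m(\mathsf L)=\int_{-3}^3\E_{\mathsf L}[F_u(x)\psi_t(x,u)]\,du+O(R^C/n).
\]
By \eqref{eq:dual} and $\cE_t\le1/n$,
\[
|m(\sD)-m(\sC)|\le\frac{R^C}{\sqrt n}\int_{-3}^3\|W_t(u)\|\,du+\frac{R^C}n\le\frac{R^C}n .
\]

\emph{Step 3: the cube.} For $x\in\cT$ we have $I(x)=(-\Phi(-x),\Phi(x))\ni0$, where
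\[
\Phi(x)=\min\Big\{3,\ \min_{s_0\le s<t}\big(\lambda_s-\ip x{r_s-r_t}\big)\Big\}.
\]
Put $G_\pm(c,\alpha_1,\alpha_2)=\int_0^cH(\pm u,\alpha_1,\alpha_2)\,du$. The inner integral in $m(\sC)$ equals $\sum_\pm G_\pm(\Phi(\pm x),\ip x{\bar r},\ip xv)$. Multiply $G_\pm$ by a smooth cutoff that equals $1$ for $|c|\le3$ and $|\alpha_1|,|\alpha_2|\le1/(2R)$. This gives functions on $\mathbb{R}^3$ that are bounded by $R^C$, together with their first and second derivatives. Dropping $1_\cT$ now costs $R^Cn^{-20}$. Lemma~\ref{lem:cube} applies to each of the two terms by \eqref{eq:norms} and \eqref{eq:s0}, and gives $|m(\sC)|\le R^C/n$.
\end{proof}

\subsection{Bounding the Residual Correlations}

We now turn the bound on the bias into a bound for all $p$ columns at once. The use of a soft maximum is borrowed from the stability approach to adaptive data analysis \cite{BNS}. The argument is also related to Stein's method for concentration \cite{Chat}.

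\begin{prop}\label{prop:track}
Except with probability $O(n^{-16})$, if the run of system $A_0$ is admissible, then every column $x_j$ not selected in its first $t$ steps satisfies
\[
|\ip{x_j}{r_t}-\beta_j|\le1/10+\delta/2 .
\]
\end{prop}

\begin{proof}
Fix $A\subseteq A_0$. Let $\cG$ be the event that $\cN_A$ holds, that admissibility implies $\cK_A$, and that for each $i\in A$ with $|b_i|\le1$:
\begin{itemize}
\item if the reduced run is admissible, then $\cK'$ holds and $x\in\cT'$;
\item $|\ip{(I-P_{A'})x}\eta|\le\delta/2$.
\end{itemize}
Proposition~\ref{prop:disc}, \eqref{eq:transfer} and the Gaussian tail bound give $\PP(\cG^c)=O(n^{-17})$. On $\cG\cap\cK'$, \eqref{eq:u} gives
\begin{equation}\label{eq:true}
|u-z|\le2\epsilon+\delta/2,\qquad\text{and so }|u|<3 .
\end{equation}
Removing an index with $|b_i|\le1$ does not change $\ell_s$ while the two runs agree. By \eqref{eq:alive} and \eqref{eq:true}, the following two events therefore coincide almost surely on $\cG$:
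\begin{equation}\label{eq:equiv}
\cK_A\cap\{i\notin T_t\}\qquad\text{and}\qquad E_i:=\cK'\cap\{x\in\cT',\ u\in I'(x)\}.
\end{equation}

Let $\cJ_A$ consist of the vectors $\pm x_j$ for the columns $x_j$ outside $X_A$. For $c\in\cJ_A$, put
\[
Y_c=\ip c{P_Ar_t},\qquad\omega_c=\frac{p^{120Y_c}}{p^6+\sum_{c'\in\cJ_A}p^{120Y_{c'}}},\qquad\omega=\sum_c\omega_c\le1 .
\]
If some $Y_c\ge1/20$, then $\omega\ge1/2$. If $Y_c\le1/40$, then $\omega_c$ and $\omega_c(1/40-Y_c)$ are both at most $p^{-3}$. Thus
\begin{equation}\label{eq:soft}
\omega/40\le\sum_c\omega_cY_c+2p^{-2}.
\end{equation}
Define $\Omega=\max_{A\subseteq A_0}\E[1_{\cK_A}\omega]$, where each expectation is computed in system $A$.

Work on $\cG\cap\cK_A$. Every $i\in A\setminus T_t$ has $|b_i|\le1$, and its value of $u$ is $\ip{a_i}{r_t}$. Expanding $P_Ar_t$ in the basis dual to $(a_i)_{i\in A}$ gives
\[
Y_c=\sum_{i\in A\setminus T_t}Y_{ic},\qquad Y_{ic}=\frac{u\,\ip{(I-P_{A'})c}x}{\tau^2},
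\]
where $A',x,u,\tau$ refer to the removal of $i$. Since $P_A-P_{A'}$ is the projection onto $(I-P_{A'})x$, we also have
\[
Y_c-Y_c'=\big(u-\ip x{P_{A'}r_t'}\big)\ip{(I-P_{A'})c}x/\tau^2 .
\]
For $c\in\cJ_A$, both $|Y_{ic}|$ and $|Y_c-Y_c'|$ are at most $C\bar\mu$, by \eqref{eq:sub} for $A'$. The two further elements $c=\pm x$ of $\cJ_{A'}$ have $|Y_c'|\le\epsilon$, so $\omega_c'\le p^{-3}$, and they have $|Y_{ic}|\le3$. It follows that $|\omega_c-\omega_c'|\le C\bar\mu(\log p)\,\omega_c'$ for $c\in\cJ_A$. Put
\[
Z_i=1_{E_i}\Big(\sum_{c\in\cJ_{A'}}\omega_c'Y_{ic}+C\bar\mu^2(\log p)\,\omega'\Big).
\]
By \eqref{eq:equiv} and \eqref{eq:soft}, almost surely on $\cG$,
\begin{equation}\label{eq:sum}
1_{\cK_A}\,\omega/40\le\sum_{i\in A:\,|b_i|\le1}Z_i+3p^{-2}.
\end{equation}

We have $|Z_i|\le C$ everywhere, so $\cG^c$ contributes $O(n^{-16})$ when we take expectations in \eqref{eq:sum}. The weights $\omega_c'$ are $\cF'$-measurable, and $\E'[\Lambda1_{E_i}\mid\cF']\le\E e^{\epsilon|z|}\le2$. Proposition~\ref{prop:bias} therefore gives
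\[
\E Z_i=\E'[\Lambda Z_i]\le\frac{R^C}n\,\E'[1_{\cK'}\omega']\le\frac{R^C}n\,\Omega .
\]
The last step uses the fact that, under $\PP'$, the reduced system is a copy of system $A'$. Maximizing over $A$ gives $\Omega\le R^C(k/n)\,\Omega+O(n^{-16})$, and hence $\Omega=O(n^{-16})$.

Now take $A=A_0$. Except with probability $O(n^{-16})$, the $\pi_i$ are distinct, $\cG$ holds, and admissibility implies $|\ip{x_j}{P_Ar_t}|<1/20$ for all columns outside $X_A$. For these columns,
\[
\ip{x_j}{r_t}=\ip{x_j}{P_Ar_t}+\ip{x_j}{(I-P_A)e}+\ip{(I-P_A)x_j}\eta .
\]
The second term is within $\epsilon$ of $\beta_j$ by \eqref{eq:weak}. The third is at most $\delta/2$ in magnitude for all $j$, except with probability $2p^{-2}$. For the unselected columns of $X_A$, the claim follows from \eqref{eq:true}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

Undo the rescaling. Apply Proposition~\ref{prop:track} for every $0\le t\le k$ and every positive $\ell\in\{\delta/2,|b_1|,\dots,|b_k|\}$ with $\ell\ge\delta/2$. Require also that $|z_i-b_i|\le|b_i|/10$ for all $i$. All of this holds except with probability $O(n^{-14})$.

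For Algorithm~\ref{alg}, let $L_t$ be the maximum of $\delta/2$ and the $|b_i|$ of the active columns that are unselected after $t$ iterations. We prove by induction that, whenever iteration $s+1$ takes place, it selects an active column with $|b_i|\ge L_s/10$, and
\[
L_s/2\le\|X^Tr_s\|_\infty\le3L_s .
\]

Suppose that this holds for all $s<t$. If $L_t=0$, then $\sigma=0$ and all of $\Pi$ has been selected, so the algorithm stops. Otherwise take $\ell=L_t$. The sequence $L_s$ is nonincreasing, so all selections so far lie in $A_0=\{i:|b_i|\ge\ell/10\}$. The first $t$ iterations thus coincide with the run of system $A_0$. That run has $\ell_s=L_s/\ell$ and is admissible. Hence every unselected column satisfies
\begin{equation}\label{eq:track}
|\ip{x_j}{r_t}-\beta_j|\le\ell/10+\delta/2 .
\end{equation}
With $\lambda=\|X^Tr_t\|_\infty$, it follows that
\[
0.8\ell-\delta/2\le\lambda\le1.2\ell+\delta/2\le3\ell .
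\]
The lower bound is trivial if $\ell=\delta/2$. Otherwise it comes from an unselected index with $|b_i|=\ell$.

If $\lambda>\delta$, the lower bound gives $\lambda>\ell/2$. By \eqref{eq:track}, a column outside $X_{A_0}$ has correlation at most $0.21\ell+\delta/2<\lambda$ in magnitude. The next selection therefore lies in $A_0$, which completes the induction step.

If $\lambda\le\delta$, the algorithm stops with $\hat{\mathcal S}\subseteq\Pi$. The lower bound gives $\ell\le2\delta$. By \eqref{eq:track}, every unselected index has $|\beta_j|\le\delta+\ell/10+\delta/2\le2\delta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rec}}

Add to the event above the likely events $\|X^T\eta\|_\infty\le\delta/2$ and $\|X_\Pi^TX_\Pi-I\|_2\le1/2$. Let $r$ be the final residual. Since $\hat{\mathcal S}\subseteq\Pi$,
\[
X_\Pi^TX_\Pi(\beta-\hat\beta)_\Pi=X_\Pi^T(r-\eta).
\]
Each entry on the right is at most $3\delta/2$ in magnitude, so $\|\hat\beta-\beta\|_2\le3\delta\sqrt k$. \hfill$\square$

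\section{Conclusion}\label{sec:conc}

For sign matrices, two quantities computed from the Gram matrix can certify that OMP recovers a random support of nearly linear size, provided that the coefficients are Gaussian in the sense of \eqref{eq:model}. Neither decay of the coefficients nor a bound on their dynamic range is needed. In multi-user detection with dual BCH signatures and real Gaussian fading, this means that OMP needs no power control beyond keeping the users above the noise. The present argument does not reach Kerdock and Gabor frames, or coefficients with no random component. It would also be of interest to reduce the power of the logarithm in \eqref{eq:k}.

\end{document}
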